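\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{hyperref}

\newcommand{\zero}{\mathtt{0}}
\newcommand{\one}{\mathtt{1}}
\newcommand{\elleps}{\ell_{\varepsilon}}

\begin{document}

\title{The Cost of Forbidding Erasing Rules in L-systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The repetitiveness measure $\ell$ of Navarro and Urbina is the size of the smallest L-system describing a string as $\tau(\varphi^d(s))[1:n]$, where the morphism $\varphi$ erases no symbol and $\tau$ is a coding. They left open what is gained by allowing erasing rules, or a morphism in place of the coding. For infinite words, a theorem of Cobham says that neither feature adds expressive power.

We show that both features make a large difference in size. There exist binary strings with $\ell=\Omega(\sqrt n/\log^6 n)$ that can be described in size $O(\log^6 n)$ using a single erasing rule, or letting $\tau$ output two symbols at once. The smallest NU-systems of these strings also have size $\nu=O(\log^6 n)$, which raises the known separation between $\nu$ and $\ell$ from nearly logarithmic to polynomial. We then prove that turning a system of size $m$ with either feature into an ordinary L-system for the same string takes size $2^{\Theta(\sqrt{m\log m})}$ in the worst case. The lower bound also applies to Cobham's theorem.
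\keywords{L-systems \and Repetitiveness measures \and Erasing morphisms \and Lower bounds}
\end{abstract}

\section{Introduction}

Collections of genomes or of versioned documents can be stored in a small fraction of their plain size, because most of their content is repeated. Repetitiveness measures try to quantify this phenomenon \cite{Navarro2021}. Most of them are built on copying. Examples are the size $g$ of the smallest grammar and the size $b$ of the smallest bidirectional macro-scheme \cite{Storer1982}, both lower-bounded by the measure $\delta$ \cite{KNP20}.

Navarro and Urbina \cite{NU2021,NU2022,NU2025} proposed to describe strings by iterating a morphism instead. Their {\em L-systems} generate $\tau(\varphi^d(s))[1:n]$ from an axiom $s$, a non-erasing morphism $\varphi$ and a coding $\tau$. The size $\ell$ of the smallest one is always $O(g)$, and can be far below $\delta$. They also defined {\em NU-systems}, which add copying to L-systems and yield a measure $\nu=O(\min(\ell,b))$.

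Their study \cite{NU2022} shows that several restrictions of L-systems make $\ell$ larger. It leaves open whether $\ell$ becomes smaller under three extensions: erasing rules, a morphism in place of the coding, and run-length rules. It also separates $\nu$ from $\min(\ell,b)$ by a factor $\Omega(\log n/\log\log n)$, and asks whether $\nu=\Omega(\ell\log\log n/\log n)$ always holds.

There is a reason to expect little from the first two extensions. By a theorem of Cobham \cite{Cobham1968}, an infinite word defined by iterating one morphism and then applying another can also be defined with a non-erasing morphism and a coding. This theorem has several proofs, including effective ones \cite{Pansiot1983,AS2003,CN2003,Honkala2009,Durand2013}, and Charlier et al.\ \cite{CLR2016} analyze how the transformation changes the growth rate. We know of no previous superpolynomial lower bound on the size of its result.

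There is also an obstacle to proving large gaps. The separation of $\nu$ from $\ell$ \cite{NU2022} comes from counting strings. Only $2^{O(m\log n)}$ strings have a description of $m$ words, so counting cannot put $\ell$ above a reachable measure by more than a logarithmic factor. We use the structure of derivation trees instead. Our results are the following.

\begin{enumerate}
\item We give a lower-bound technique for $\ell$. If a string has no long repeated substring and $\ell$ is well below $\sqrt n$, then many of its substrings can be stacked into a matrix with at most $\ell$ distinct columns (Lemma~\ref{lem:columns}).
\item We prove, by a probabilistic argument, that there are binary strings with $\ell=\Omega(\sqrt n/\log^6 n)$ for which size $O(\log^6 n)$ suffices with one erasing rule, with an output morphism, or with a NU-system (Theorem~\ref{thm:sqrt}). Thus $\nu$ can be smaller than both $\ell$ and $b$ by a factor $n^{1/2-o(1)}$, and the question above has a negative answer.
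\item We show that erasing rules and output morphisms can always be removed from a system of size $m$ within size $2^{O(\sqrt{m\log m})}$, whatever the length of the string. An explicit family shows that this is optimal up to the constant in the exponent (Theorem~\ref{thm:tight}). The same lower bound holds for Cobham's theorem, with size measured by the total length of the rules (Corollary~\ref{cor:cobham}).
\item We observe that run-length rules, in contrast, save at most a factor $O(\log n)$ (Lemma~\ref{lem:rl}).
\end{enumerate}

So two conventions that are harmless for infinite morphic words have a strong effect on which finite strings $\ell$ regards as repetitive.

\section{Basic concepts}

This section fixes the notation and lists the known facts we use.

\subsection{Strings and morphisms}

We write $|w|$ for the length of a string $w$, $w[i]$ for its $i$-th symbol, $w[i:j]$ for $w[i]\cdots w[j]$, and $\varepsilon$ for the empty string. The set $\{i,\dots,j\}$ is written $[i..j]$.

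A {\em morphism} is a map $\varphi$ on strings with $\varphi(xy)=\varphi(x)\varphi(y)$. It is given by its {\em rules} $a\to\varphi(a)$, and $size(\varphi)=\sum_a|\varphi(a)|$. A rule $a\to\varepsilon$ is {\em erasing}, and a morphism without such rules is {\em non-erasing}. A {\em coding} maps each symbol to one symbol. If $\varphi(c)$ starts with $c$ and $|\varphi^t(c)|$ is unbounded, then $\varphi$ is {\em prolongable} on $c$, and the strings $\varphi^t(c)$ are prefixes of an infinite word $\varphi^\omega(c)$.

\subsection{Repetitiveness measures}

\subsubsection{Grammars.}
A {\em straight-line program} (SLP) is an acyclic context-free grammar with one rule per nonterminal and non-empty right-hand sides. Its size is the total length of the right-hand sides, and $g(w)$ is the least size of an SLP for $w$. We set $g(\varepsilon)=0$. Two standard facts will be needed.
\begin{itemize}
\item If $y$ is a substring of $x$, then $g(y)=O(g(x))$: add truncated copies of the rules on the paths to the two ends of $y$.
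\item For any morphism $\varphi$, $g(\varphi(x))\le g(x)+\sum_a g(\varphi(a))$: substitute the SLPs for the terminals, and delete the symbols that derive $\varepsilon$.
\end{itemize}

\subsubsection{Macro-schemes and substring complexity.}
A {\em bidirectional macro-scheme} \cite{Storer1982} cuts $w$ into phrases, each a single symbol or a copy of another part of $w$, with no circular dependencies among positions. The least number of phrases is $b$. The measure $\delta$ is the maximum, over $K$, of the number of distinct substrings of length $K$ divided by $K$. It holds that $\delta=O(b)$ \cite{KNP20}.

\subsection{Primes and Landau's function}

Let $p_1<p_2<\cdots$ be the primes. By Chebyshev's estimates, both $p_k$ and $\log(p_1\cdots p_k)$ are $\Theta(k\log k)$. {\em Landau's function} $\Lambda(m)$ is the largest least common multiple of positive integers whose sum is at most $m$. It satisfies $\ln\Lambda(m)=(1+o(1))\sqrt{m\ln m}$ \cite{Landau1903}.

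\section{The measure $\ell$ and its extensions}

We follow the definitions of Navarro and Urbina \cite{NU2022}. An {\em L-system} is a tuple $(\Sigma,\varphi,\tau,s,d,n)$, where $\varphi$ is a non-erasing morphism on $\Sigma^*$, $\tau$ is a coding on $\Sigma^*$, $s\in\Sigma^+$, and $1\le n\le|\varphi^d(s)|$. It generates $\tau(\varphi^d(s))[1:n]$ and has size $size(\varphi)+|s|+|\Sigma|+2$. The least size of an L-system generating $w$ is $\ell(w)$, and $\ell=O(g)$ \cite{NU2021}. By convention, $d$ and $|\Sigma|$ are $n^{O(1)}$. Our constructions respect this convention, and our lower bounds do not need it.

In a {\em NU-system}, the rules and the axiom may also contain {\em extractions} $a(t)[i:j]$ with $t,i,j\le n$. An extraction has constant size and stands for $\tau(\varphi^t(a))[i:j]$. Circular references are forbidden. The least size of a NU-system generating $w$ is $\nu(w)$.

\subsection{Extensions}

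\begin{definition}
An {\em extended L-system} is a tuple $(\Sigma,\varphi,h,s,d,n)$, where $\varphi$ and $h$ are arbitrary morphisms on $\Sigma^*$, $s\in\Sigma^+$, and $1\le n\le|h(\varphi^d(s))|$. It generates $h(\varphi^d(s))[1:n]$, and its size is
$$size(\varphi)+|s|+\sum_{a\in\Sigma}\max(1,|h(a)|)+2.$$
\end{definition}

This agrees with the previous size when the {\em output morphism} $h$ is a coding.

\begin{definition}
Each of the following measures is the least size of a system of the given kind that generates $w$.
\begin{itemize}
\item For $\elleps$, extended L-systems where $h$ is a coding, while $\varphi$ may erase.
\item For $\ell_h$, extended L-systems where both $\varphi$ and $h$ are non-erasing.
\item For $\ell_*$, all extended L-systems.
\item For $\ell_{rl}$, L-systems where a rule $a\to c^j$, with $c$ a symbol and $2\le j\le n$, is counted as having length $2$.
\end{itemize}
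\end{definition}

By definition, $\ell_*\le\elleps\le\ell$, $\ell_*\le\ell_h\le\ell$, and $\ell_{rl}\le\ell$. Table~\ref{tab:summary} collects the separations proved below.

\begin{table}[t]
\centering
\caption{Two families of binary strings separating $\ell$ from its extensions. By Theorem~\ref{thm:upper}, the upper bound in the second row is optimal for $\elleps$, $\ell_h$ and $\ell_*$ among all families with $\ell=n^{\Omega(1)}$.}\label{tab:summary}
\setlength{\tabcolsep}{7pt}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Family & $\elleps,\ \ell_h,\ \ell_*,\ \nu$ & $\ell$\\
\hline
Theorem~\ref{thm:sqrt} (probabilistic) & $O(\log^6 n)$ & $\Omega(\sqrt n/\log^6 n)$\\
Theorem~\ref{thm:explicit} (explicit) & $O(\log^2 n/\log\log n)$ & $\Omega(n^{1/6}/\log^{3/2} n)$\\
\hline
\end{tabular}
\end{table}

\section{A structural lower bound for $\ell$}

Without erasing rules, the expansion of a symbol never gets shorter. It either keeps growing, or its length freezes and from then on it changes symbol by symbol. We show that, in a string with no long repeats and small $\ell$, most positions lie in frozen zones. Two positions of such a zone that hold the same symbol at one level also agree at all later levels, and this leaves a trace in the final string.

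The proof classifies substrings by the rule boundary they cross, as is usual for grammars \cite{Charikar2005}.

\begin{lemma}\label{lem:columns}
Let $w$ be a string of length $n$ in which no substring of length $K\ge2$ occurs twice, and let $m=\ell(w)$. For every $M\ge2$ there is a (possibly empty) set $I\subseteq[1..n-M+1]$ such that the matrix $(w[i+j])_{i\in I,\,0\le j<M}$ has at most $m$ distinct columns, and
$$n\le 2m^2K^2+mM(|I|+2).$$
\end{lemma}

\begin{proof}
Take an L-system of size $m$ for $w$. Add a new symbol $a_0$ with the rule $a_0\to s$, make it the axiom, and increase $d$ by one. There are now at most $m-1$ symbols, and $size(\varphi)\le m$. Let $x=\varphi^d(a_0)[1:n]$, so $w=\tau(x)$. The positions of $x$ are the first $n$ leaves of the derivation tree. Leaves have height $0$ and the root has height $d$.

\smallskip\noindent{\em Types and ages.}
Consider an interval of $j\ge2$ positions of $x$. Let its lowest common ancestor have label $c$ and height $t+1$. Write $\varphi(c)=\alpha\beta$, where $\alpha$ ends with the child that lies above the first position of the interval. Let $o\in[1..j-1]$ be the number of positions of the interval that lie below $\alpha$. We call $(c,|\alpha|,o)$ the {\em type} of the interval, and $t$ its {\em age}.

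The intervals of length $j$ have at most $mj$ types. The content of the interval in $x$ consists of the last $o$ symbols of $\varphi^t(\alpha)$ and the first $j-o$ symbols of $\varphi^t(\beta)$. So, for a fixed length, type and age determine the content.

\smallskip\noindent{\em Stable intervals.}
Call a symbol $a$ {\em stable} if $|\varphi^t(a)|=1$ for all $t$. Stable symbols derive only stable symbols. Call an interval stable if it holds only stable symbols in $x$. Take a largest collection of stable intervals of length $M$ with a common type, and let $I$ be the set of their starting positions. Then there are at most $mM|I|$ stable intervals of length $M$.

Suppose $I\neq\emptyset$. Let $t$ be the least age in the collection, and let $y=y_1y_2$, with $|y_1|=o$, be the content at that age. Consider a member of age $t+e$. The string $\varphi^{t+e}(\alpha)$ ends with $\varphi^e(y_1)$, and $\varphi^{t+e}(\beta)$ starts with $\varphi^e(y_2)$. By stability these two strings have lengths $o$ and $M-o$. Hence the member has content $\varphi^e(y)$, and its $j$-th symbol in $w$ is $\tau(\varphi^e(y[j]))$. The $j$-th column of the matrix is thus determined by the symbol $y[j]$, so there are at most $m$ distinct columns.

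\smallskip\noindent{\em Unstable intervals.}
If $a$ is unstable, then $|\varphi^m(a)|\ge2$. Otherwise $a,\varphi(a),\dots,\varphi^m(a)$ would all be single symbols, two of them would coincide, and $a$ would be stable. Now suppose that $\varphi^{mK}(a)$ contains an unstable symbol. Then so does $\varphi^t(a)$ for every $t\le mK$. As $\varphi$ is non-erasing, the length grows at least once every $m$ levels, and so
\begin{equation}\label{eq:long}
|\varphi^{mK}(a)|>K.
\end{equation}

Let $T=\min(d,mK)$. Cut $x$ into {\em pieces} by grouping the positions with the same ancestor at height $T$. A piece is {\em active} if it contains an unstable symbol. We claim that there are at most $m$ active pieces. If $T=d$, there is only one piece. Otherwise, every piece but the last has the form $\varphi^{mK}(a)$. Two such active pieces cannot come from the same symbol $a$, because by \eqref{eq:long} a substring of length $K$ would occur twice in $w$. This proves the claim.

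An interval of length $K$ inside a piece has age less than $mK$. Different intervals of length $K$ have different contents, so they differ in type or in age. Hence at most $m^2K^2$ of them lie inside pieces. A piece of length $L$ contains at least $L-K$ of them, so the active pieces have total length at most $m^2K^2+mK\le2m^2K^2$.

Every unstable interval of length $M$ meets an active piece, and at most $L+M$ such intervals meet a piece of length $L$. So there are at most $2m^2K^2+mM$ unstable intervals of length $M$. Adding the stable ones gives $n-M\le 2m^2K^2+mM+mM|I|$, which implies the statement. \qed
\end{proof}

\section{Families where the extensions are much better than $\ell$}

We now build strings that have small extended L-systems, but no large matrices with few distinct columns. We use cycles of distinct prime lengths. This is a classical way to obtain long periods, both in D0L-systems \cite{Vitanyi1974} and in unary automata \cite{Chrobak1986}.

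Ordinary L-systems can run such cycles too, so long periods alone give no separation. The difference is that, in an extended system, the output of a cycle can grow and shrink. Everything to its right then moves, and the displacements caused by different cycles add up. We read off the sum by letting the cycles push a fixed string past a fixed position.

\subsection{Adding with displacements}

Fix $k\ge2$, and let $P=p_1\cdots p_k$ and $\kappa=kp_k=\Theta(k^2\log k)$.

\begin{definition}
A function $f:\mathbb N\to\{0,1\}$ is {\em $k$-modular} if there are tables $y_j:[0..p_j-1]\to\{0,1\}$, for $j\in[1..k]$, and $\theta:[0..k]\to\{0,1\}$ such that
$$f(t)=\theta(Y(t)),\qquad\text{where}\quad Y(t)=\sum_{j=1}^k y_j(t\bmod p_j).$$
\end{definition}

Given such tables, we define the binary string
$$R_f(t)=\zero^{\,k+Y(t)}\cdot\theta(k)\,\theta(k-1)\cdots\theta(0)\cdot\zero^{\,2k-Y(t)}.$$
Its length is always $4k+1$. Its middle position, $2k+1$, holds the $(k+1-Y(t))$-th symbol of the central factor, so
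\begin{equation}\label{eq:middle}
R_f(t)[2k+1]=\theta(Y(t))=f(t).
\end{equation}

Let $Z(t)$ be the string of $k$ bits whose $j$-th bit is $\one$ exactly when $p_j$ divides $t$. For two $k$-modular functions $f_1,f_2$, the {\em block} of time $t$ is
$$B_t=\one^{9k+3}\,\zero\;R_{f_1}(t)\,R_{f_2}(t)\,Z(t)\;\zero,$$
which has length $\mu=18k+7$. Finally, for $1\le N\le P$, we define
$$w(f_1,f_2,N)=\zero\,B_0B_1\cdots B_{N-1},$$
a binary string of length $n=\mu N+1$.

\begin{lemma}\label{lem:small}
On $w=w(f_1,f_2,N)$, the measures $\ell_h$, $\elleps$ and $\nu$ are $O(\kappa)$. For $\ell_h$, images of length at most $2$ under $h$ suffice. For $\elleps$, one erasing rule suffices. For $\nu$, one extraction suffices.
\end{lemma}

\begin{proof}
Let $\zero$ and $\one$ be fixed by $\varphi$ and $h$. Given a prime $p$ and a table $z:[0..p-1]\to\{\zero,\one,\zero\zero\}$, we can create symbols $a_0,\dots,a_{p-1}$ with $\varphi(a_i)=a_{(i+1)\bmod p}$ and $h(a_i)=z(i)$. This takes size $O(p)$ and gives $h(\varphi^t(a_0))=z(t\bmod p)$. Now,
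$$\zero^{\,k+Y(t)}=\prod_{j=1}^k\zero^{\,1+y_j(t\bmod p_j)}\qquad\text{and}\qquad\zero^{\,2k-Y(t)}=\prod_{j=1}^k\zero^{\,2-y_j(t\bmod p_j)}.$$
So $B_t$ is a concatenation of $O(k)$ fixed bits and $5k$ factors of the form $z(t\bmod p_j)$. With one cycle per factor, we obtain a string $u$ with $|u|\le\mu$ and $h(\varphi^t(u))=B_t$ for all $t$. Add the axiom $c$, with $\varphi(c)=cu$ and $h(c)=\zero$. Then $\varphi^N(c)=c\,u\,\varphi(u)\cdots\varphi^{N-1}(u)$, so $h(\varphi^N(c))=w$. The size is $O(\kappa)$, which proves the bound on $\ell_h$.

For $\elleps$, take a new symbol $e$. Let $\pi(a)=ae$ if $h(a)=\zero\zero$, and $\pi(a)=a$ otherwise. Define $\varphi'(a)=\pi(\varphi(a))$ and $\tau(a)=h(a)[1]$ on the old symbols, and let $\varphi'(e)=\varepsilon$ and $\tau(e)=\zero$. Then $\varphi'\circ\pi=\pi\circ\varphi$, $\tau\circ\pi=h$ and $\pi(c)=c$. Hence $\tau(\varphi'^N(c))=w$.

For $\nu$, keep $\varphi$ and add a new symbol $e$ with the rule $e\to\zero\zero$. Let $\tau(a)=e$ if $h(a)=\zero\zero$, $\tau(a)=h(a)$ for the other old symbols, and $\tau(e)=e$. The axiom is the extraction $c(N)[1:1+N|u|]$. It stands for $w$ with some factors $\zero\zero$ replaced by $e$. One application of the rules turns it into $w$, which is fixed by both the rules and the coding. \qed
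\end{proof}

The next lemma restates Lemma~\ref{lem:columns} in terms of $f_1$ and $f_2$.

\begin{lemma}\label{lem:transfer}
Let $w=w(f_1,f_2,N)$ and $m=\ell(w)$.
\begin{enumerate}
\item No substring of length $K=\mu(p_k+1)=O(\kappa)$ occurs twice in $w$.
\item For every $D\ge1$ there is a (possibly empty) set $S\subseteq[0..N-D]$ such that, for each $f\in\{f_1,f_2\}$, the matrix $(f(t+j))_{t\in S,\,0\le j<D}$ has at most $m$ distinct columns, and
$$n=O\big(m^2\kappa^2+mk^2D(|S|+1)\big).$$
\end{enumerate}
The hidden constants are absolute.
\end{lemma}

\begin{proof}
The factor $R_{f_1}(t)R_{f_2}(t)Z(t)$ has length $9k+2$ and lies between two $\zero$'s. So $\one^{9k+3}$ occurs in $w$ exactly at the starts of the blocks. An occurrence of a substring of length $K$ contains $p_k$ consecutive complete blocks, starting at its first $\one^{9k+3}$. Let these blocks begin with $B_t$ in one occurrence and with $B_{t'}$ in another. Then $Z(t+i)=Z(t'+i)$ for all $0\le i<p_k$. Each $p_j$ divides one of the numbers $t+i$, and thus also $t'+i$. Hence $t\equiv t'\pmod P$. As $N\le P$, we get $t=t'$, and the two occurrences are the same.

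For the second part, apply Lemma~\ref{lem:columns} with $M=\mu(D+1)$. Take $I'\subseteq I$ whose elements are congruent modulo $\mu$, with $|I'|\ge|I|/\mu$. For $i\in I'$, let $B_{t(i)}$ be the first block starting at position $i$ or later. The substring $w[i:i+M-1]$ contains $B_{t(i)}\cdots B_{t(i)+D-1}$, at an offset that is the same for all $i\in I'$.

Let $S=\{t(i)\mid i\in I'\}$, so $|S|=|I'|$. By \eqref{eq:middle}, each of the two matrices is a submatrix of the one in Lemma~\ref{lem:columns}, so it has at most $m$ distinct columns. Finally, $n\le 2m^2K^2+m\mu(D+1)(\mu|S|+2)$. \qed
\end{proof}

\subsection{A gap of almost $\sqrt n$}

Equal columns in Lemma~\ref{lem:transfer} make $f$ constant on a set of the form $U+V=\{u+v\mid u\in U,v\in V\}$. A fully random function is known to avoid this for large $U$ and $V$ \cite{Mrazovic2016}. We show that the exclusive-or of a few small random tables, as used in tabulation hashing \cite{PT2012}, avoids it as well.

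\begin{lemma}\label{lem:sumset}
Let $\lambda\ge2$ be an integer, $N=2^\lambda$ and $r=5\lambda$. There are $k=O(\lambda^3/\log\lambda)$, with $p_1\cdots p_k\ge N$, and a $k$-modular function $f$ with the following property. If $U,V\subseteq\mathbb N$ satisfy $|U|\ge r$, $|V|\ge r^3$ and $U+V\subseteq[0..N-1]$, then $f$ is not constant on $U+V$.
\end{lemma}

\begin{proof}
Let $\rho$ be the largest number of distinct prime factors of a positive integer below $N$. Since $\rho!<N$, we have $\rho=O(\lambda/\log\lambda)$. Let $k=r^2\rho$. As $k>\rho$, it holds that $p_1\cdots p_k\ge N$. Fill the tables $y_j$ with independent uniform bits, and let $f(t)=Y(t)\bmod2$.

Fix $X\subseteq[0..N-1]$ with $|X|=r^2$. Two distinct elements of $X$ are congruent modulo at most $\rho$ primes. So, for some $j\le k$, at most $\binom{r^2}{2}\rho/k<r^2/2$ pairs of elements of $X$ are congruent modulo $p_j$. Removing one element from each such pair leaves more than $r^2/2$ elements with distinct residues modulo $p_j$. Once all the tables other than $y_j$ are fixed, the values of $f$ on these elements are independent and uniform. Therefore $f$ is constant on $X$ with probability at most $2^{1-r^2/2}$.

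There are at most $N^{2r}=2^{10\lambda^2}$ pairs $(U,V)$ with $|U|=|V|=r$, $|U+V|=r^2$ and $U+V\subseteq[0..N-1]$. Since $r^2/2=12.5\lambda^2$, the union bound gives tables for which $f$ is constant on none of these sets $U+V$.

Now let $U$ and $V$ be as in the statement, and take $U'\subseteq U$ of size $r$. Pick elements of $V$ one at a time. After picking $v$, discard all the numbers $v+u-u'$ with $u,u'\in U'$. Each step discards at most $r^2$ numbers, so we can pick a set $V'$ of size $r$. All the sums in $U'+V'$ are distinct, so $f$ is not constant on $U'+V'\subseteq U+V$. \qed
\end{proof}

\begin{theorem}\label{thm:sqrt}
There is a family of binary strings where $\elleps$, $\ell_h$ and $\nu$ are $O(\log^6 n)$, while $\ell=\Omega(\sqrt n/\log^6 n)$ and $b=\Omega(n/\log^6 n)$.
\end{theorem}

\begin{proof}
For each $\lambda$, take $N$, $r$, $k$ and $f$ from Lemma~\ref{lem:sumset}, and let $w=w(f,f,N)$. Then $\log n=\Theta(\lambda)$ and $\kappa=O(\lambda^6)$, so Lemma~\ref{lem:small} gives the upper bounds. The first part of Lemma~\ref{lem:transfer} gives $\delta\ge(n-K+1)/K$, and thus the bound on $b$.

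Let $m=\ell(w)$, and apply the second part of Lemma~\ref{lem:transfer} with $D=mr^3$. Suppose that $|S|\ge2r$. Among the $D$ columns there are $r^3$ equal ones; let $V$ be the set of their indices. This common column has the same bit in at least $r$ rows; let $U\subseteq S$ be the set of those rows. Then $f$ is constant on $U+V\subseteq[0..N-1]$, contrary to Lemma~\ref{lem:sumset}. Hence $|S|<2r$, and
$$n=O(m^2\kappa^2+m^2k^2r^4)=O(m^2\lambda^{12}).$$
It follows that $m=\Omega(\sqrt n/\log^6 n)$. \qed
\end{proof}

\begin{corollary}
There is a family of binary strings where $\min(\ell,b)=\Omega(\nu\sqrt n/\log^{12}n)$. In particular, $\nu=\Omega(\ell\log\log n/\log n)$ does not hold in general.
\end{corollary}

\subsection{An explicit family with smaller systems}

The next family has a smaller gap in terms of $n$. In exchange, it is explicit and its extended systems are much smaller. We will see that they are as small as a polynomial lower bound on $\ell$ permits.

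\begin{theorem}\label{thm:explicit}
For each $k\ge2$ there is an explicit binary string $w_k$, of length $n=2^{\Theta(k\log k)}$, where $\elleps$, $\ell_h$ and $\nu$ are $O(k^2\log k)=O(\log^2 n/\log\log n)$, while $\ell=\Omega(n^{1/6}/\log^{3/2}n)$.
\end{theorem}

\begin{proof}
Write $P=q_1q_2$, where $q_1$ is the product of the primes $p_j$ with $j\le k$ odd, and $q_2$ is the product of those with $j\le k$ even. Since the two lists of primes interleave, the ratio between the larger and the smaller product is at most $p_k$. So $D=\max(q_1,q_2)\le\sqrt{Pp_k}$.

Let $f_i(t)=1$ exactly when $q_i$ divides $t$. This function is $k$-modular: let $Y(t)$ count the prime factors of $q_i$ that divide $t$, and let $\theta$ test whether all of them do. Define $w_k=w(f_1,f_2,P)$. Lemma~\ref{lem:small} gives the upper bounds.

Let $m=\ell(w_k)$ and apply Lemma~\ref{lem:transfer} with this $D$. In the matrix of $f_i$, column $j$ has its $1$'s exactly in the rows $t\in S$ with $t\equiv-j\pmod{q_i}$. As $D\ge q_i$, each residue class modulo $q_i$ that meets $S$ yields a different column. So $S$ meets at most $m$ classes modulo $q_1$, and at most $m$ classes modulo $q_2$. By the Chinese remainder theorem, $|S|\le m^2$. Therefore
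$$n=O\big(m^3\kappa^2\sqrt{Pp_k}\big)=O\big(m^3\sqrt n\,\log^{9/2}n\big),$$
which gives the bound on $m$. \qed
\end{proof}

\section{Simulating the extensions with L-systems}

We now bound how much the extensions can save. As in the proofs of Cobham's theorem \cite{CN2003,Durand2013,CLR2016}, we pass to a power of $\varphi$ and discard the symbols that produce nothing. The usual next step creates a symbol for every position of every output image. Those images and the new rules can be extremely long, so we cannot afford to write them down. We create at most two symbols per image, and we keep the rules compressed. The following lemma shows that an L-system can run compressed rules.

\begin{lemma}\label{lem:succinct}
Let $\Psi$ be a non-erasing morphism on $\Gamma^*$, $\tau$ a coding on $\Gamma^*$, and $s\in\Gamma^+$. Let $G=g(s)+\sum_{a\in\Gamma}g(\Psi(a))$. Then each non-empty prefix of $\tau(\Psi^e(s))$ is generated by an L-system of size $O(G^2)$ with $O((e+1)G)$ levels.
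\end{lemma}

\begin{proof}
Take smallest SLPs for $s$ and for the strings $\Psi(a)$, with disjoint nonterminals and start symbols $X_s$ and $X_a$. Terminals have height $0$, and nonterminals have height at most $G$. For each terminal or nonterminal $X$, and each $j$ between the height of $X$ and $G$, create a symbol $(X,j)$. Identify $(a,0)$ with $a\in\Gamma$. The rules are
\begin{align*}
a&\to(X_a,G) &&\text{for $a\in\Gamma$,}\\
(a,j)&\to(a,j-1) &&\text{for $a\in\Gamma$ and $j\ge1$,}\\
(X,j)&\to(Y_1,j-1)\cdots(Y_i,j-1) &&\text{for each SLP rule $X\to Y_1\cdots Y_i$.}
\end{align*}
The axiom $(X_s,G)$ becomes $s$ after $G$ levels, and every $G+1$ further levels apply $\Psi$ once. We extend $\tau$ by the identity. As $|\Gamma|\le G$, the size is $O(G^2)$. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
Every string with $\ell_*=m$ has $\ell\le m^{O(1)}\Lambda(m)^2=2^{O(\sqrt{m\log m})}$.
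\end{theorem}

\begin{proof}
Let $(\Sigma,\varphi,h,s,d,n)$ be an extended L-system of size $m$ generating $w$. Consider the graph on $\Sigma$ with an edge from $a$ to each symbol of $\varphi(a)$. A symbol is {\em recurrent} if it lies on a cycle, and {\em transient} otherwise.

\smallskip\noindent{\em Step 1: a common period.}
Choose a simple cycle in each strongly connected component that has one. Their lengths add up to at most $m$. Let $Q$ be $2m$ times their least common multiple (taken as $1$ if there are no cycles), so $Q\le2m\Lambda(m)$.

Every recurrent symbol $a$ occurs in $\varphi^Q(a)$. To see this, let $q$ be the length of the cycle chosen in the component of $a$. Some closed walk from $a$, of length $q'\le2m$, touches that cycle. Traverse this walk $q$ times, and insert $Q/q-q'\ge0$ turns around the cycle. The result is a closed walk from $a$ of length $Q$.

If $d<m+m^2Q$, then $\ell(w)=O(g(w))=O(m(d+1))=O(m^3Q)$, and we are done. Otherwise write $d=T+eQ$, with $e\ge0$ and $m+m^2Q\le T<m+(m^2+1)Q$.

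\smallskip\noindent{\em Step 2: removing the transient symbols.}
We expand these symbols ahead of time, and record how many levels ahead we are. Let $rank(a)<m$ be the number of transient symbols that have a non-empty walk to $a$. The rank never decreases along an edge, and it increases along every edge that leaves a transient symbol. Let
$$\Delta=\{(a,i)\mid a\text{ is recurrent and }0\le i\le rank(a)\},$$
so $|\Delta|\le m^2$. For $a\in\Sigma$ and $0\le i\le rank(a)$, define $\langle a,i\rangle\in\Delta^*$ by
$$\langle a,i\rangle=\begin{cases}(a,i)&\text{if $a$ is recurrent,}\\ \langle\varphi(a),i+1\rangle&\text{if $a$ is transient,}\end{cases}$$
where $\langle a_1\cdots a_j,i\rangle$ means $\langle a_1,i\rangle\cdots\langle a_j,i\rangle$. By the properties of the rank, this recursion is well defined and ends.

For $t\ge m$, define a morphism $H_t:\Delta^*\to\Sigma^*$ by $H_t(a,i)=h(\varphi^{t-i}(a))$. Downward induction on $i$ gives $H_t(\langle a,i\rangle)=h(\varphi^{t-i}(a))$ for transient $a$ as well. Define a morphism $\psi$ on $\Delta^*$ by $\psi(a,i)=\langle\varphi^Q(a),i\rangle$. Then $H_t\circ\psi=H_{t+Q}$. With $H=H_T$ and $s'=\langle s,0\rangle$, we get
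\begin{equation}\label{eq:normal}
h(\varphi^d(s))=H_d(s')=H(\psi^e(s')).
\end{equation}
By Step 1, every $x\in\Delta$ occurs in $\psi(x)$. Fix a factorization $\psi(x)=u_x\,x\,v_x$.

The set of symbols of $\psi^j(x)$ can therefore only grow with $j$. Each of these sets determines the next, so they are all equal from $j=m^2$ on. Since $H=H_{T-m^2Q}\circ\psi^{m^2}$, we obtain
\begin{equation}\label{eq:dead}
H(x)=\varepsilon\quad\Longrightarrow\quad H(\psi(x))=\varepsilon.
\end{equation}

\smallskip\noindent{\em Step 3: growing each image at its ends.}
We have $H(\psi(x))=H(u_x)H(x)H(v_x)$. So the interior of $H(x)$ can stay as it is, while its first and last positions produce the rest. The alphabet $\Gamma$ consists of $\Sigma$, on which $\Psi$ and $\tau$ are the identity, and of the new symbols below. We define them together with a morphism $\eta:\Delta^*\to\Gamma^*$. Let $H(x)=c_1\cdots c_j$.
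\begin{itemize}
\item If $j=0$, let $\eta(x)=\varepsilon$.
\item If $j=1$, create a symbol $\hat x$. Let $\eta(x)=\hat x$, $\tau(\hat x)=c_1$, and $\Psi(\hat x)=\eta(u_x)\,\hat x\,\eta(v_x)$.
\item If $j\ge2$, create symbols $x^-$ and $x^+$. Let $\eta(x)=x^-c_2\cdots c_{j-1}x^+$, $\tau(x^-)=c_1$, $\tau(x^+)=c_j$, $\Psi(x^-)=\eta(u_x)\,x^-$, and $\Psi(x^+)=x^+\,\eta(v_x)$.
\end{itemize}
The morphism $\Psi$ is non-erasing, and $\tau\circ\eta=H$. Moreover $\Psi(\eta(x))=\eta(\psi(x))$ for every $x$. If $j\ge1$, both sides equal $\eta(u_x)\eta(x)\eta(v_x)$. If $j=0$, both are empty by \eqref{eq:dead}. Then \eqref{eq:normal} gives
$$h(\varphi^d(s))=\tau(\Psi^e(\eta(s'))),$$
and in particular $\eta(s')\ne\varepsilon$.

\smallskip\noindent{\em Step 4: the size.}
We use the two facts on SLPs from Section~2. They give $g(H(x))=O(mT)=O(m^3Q)$, and the same bound for $g(\eta(x))$. Hence $\sum_x g(\eta(x))=O(m^5Q)$.

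The recursion defining the strings $\langle a,i\rangle$ is a grammar of total size $O(m^2)$, and $g(\varphi^Q(a))=O(mQ)$. So $s'$, $\psi(x)$, $u_x$ and $v_x$ have SLPs of size $O(mQ)$. Thus $\eta(s')$ and each of the $O(m^2)$ rules of $\Psi$ have SLPs of size $O(m^5Q)$.

Lemma~\ref{lem:succinct} applies with $G=O(m^7Q)$, and yields an L-system for $w$ of size $O(G^2)=m^{O(1)}\Lambda(m)^2$. If $G\le n$, its alphabet size and its number of levels are $n^{O(1)}$. If $G>n$, the trivial L-system with axiom $w$ already meets the bound. \qed
\end{proof}

Together with the explicit family, this determines the worst-case cost of both features.

\begin{theorem}\label{thm:tight}
Let $\ell'$ be any of $\elleps$, $\ell_h$ and $\ell_*$. Then
$$\max\{\ell(w)\mid\ell'(w)\le m\}=2^{\Theta(\sqrt{m\log m})},$$
and the same holds when $w$ is restricted to binary strings.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}, since $\ell_*\le\ell'$. For the lower bound, take $w_k$ from Theorem~\ref{thm:explicit} with $k=\lfloor c\sqrt{m/\log m}\rfloor$. If $c>0$ is a small enough constant and $m$ is large, then $\ell'(w_k)\le m$. On the other hand, $\ell(w_k)=2^{\Omega(k\log k)}=2^{\Omega(\sqrt{m\log m})}$. \qed
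\end{proof}

In particular, the four measures $\ell$, $\elleps$, $\ell_h$ and $\ell_*$ are bounded on exactly the same families. Also, every family with $\ell=n^{\Omega(1)}$ has $\ell_*=\Omega(\log^2 n/\log\log n)$, so the extended systems of Theorem~\ref{thm:explicit} are asymptotically as small as possible.

The lower bound carries over to infinite words.

\begin{corollary}\label{cor:cobham}
For every large enough $m$, there is an infinite binary word $\mathbf w=\tau(\varphi^\omega(c))$, where $\tau$ is a coding and $\varphi$ has one erasing rule and $size(\varphi)\le m$, with the following property. If $\mathbf w=\tau'(\psi^\omega(c'))$ for a non-erasing morphism $\psi$ and a coding $\tau'$, then $size(\psi)=2^{\Omega(\sqrt{m\log m})}$.
\end{corollary}

\begin{proof}
Choose $k$ as in the previous proof. The erasing morphism built for $w_k$ in Lemma~\ref{lem:small} is prolongable on $c$. With its coding it defines $\mathbf w=\zero B_0B_1B_2\cdots$, which has $w_k$ as a prefix. Any $\psi$, $\tau'$ and $c'$ as in the statement form an L-system for $w_k$, with $d=n=|w_k|$, of size $O(size(\psi))$. \qed
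\end{proof}

We finish with the third extension, which turns out to be much weaker.

\begin{lemma}\label{lem:rl}
It always holds that $\ell=O(\ell_{rl}\log n)$.
\end{lemma}

\begin{proof}
Let $J=\lceil\log_2 n\rceil$. We simulate each level with $J+1$ levels. An ordinary rule is delayed by a chain of $J$ new symbols. For a rule $a\to c^j$, create symbols $(a,i,y)$ for $i\in[0..J]$ and non-zero $y\in\{\lfloor j/2^i\rfloor,\lceil j/2^i\rceil\}$, and identify $(a,J,1)$ with $c$. Use the rules $a\to(a,0,j)$ and, for $i<J$,
$$(a,i,y)\to(a,i+1,\lceil y/2\rceil)\,(a,i+1,\lfloor y/2\rfloor),$$
omitting the second symbol if $y=1$. After $J+1$ levels, $a$ has become $c^j$. Each rule adds $O(J)$ to the size. \qed
\end{proof}

This is tight up to a factor $\log\log n$. Let $g_{rl}$ be the size of the smallest SLP with run-length rules. Adding a rule $a\to a$ for each terminal shows that $\ell_{rl}=O(g_{rl})$, and there is a family where $\ell=\Omega(g_{rl}\log n/\log\log n)$ \cite[Lemma 2]{NU2022}.

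\section{Conclusions and open questions}

The three extensions proposed for L-systems fall into two groups. Run-length rules change $\ell$ by at most a logarithmic factor. Erasing rules and output morphisms can change it by a factor $n^{1/2-o(1)}$, and removing them from a system of size $m$ costs $2^{\Theta(\sqrt{m\log m})}$ in the worst case. NU-systems obtain the same polynomial advantage with a single extraction. In all these examples the gain comes from expansions whose lengths go up and down, which lets independent parts of the system add their values.

We have not determined the largest ratio $\ell/\elleps$ as a function of $n$. Lemma~\ref{lem:columns} cannot prove bounds above $\sqrt n$, because of the term $m^2K^2$. Can this ratio, or $\ell/\nu$, reach $n^{1-o(1)}$? It would also be useful to have an explicit family with the gap of Theorem~\ref{thm:sqrt}.

The constants in the exponents of our two bounds in Theorem~\ref{thm:tight} differ, and we do not know the right one. Finally, the systems built in Theorem~\ref{thm:upper} are not prolongable, so they give no upper bound matching Corollary~\ref{cor:cobham}. Does Cobham's theorem for infinite words require an even larger increase in size?

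\begin{thebibliography}{19}

\bibitem{AS2003}
Allouche, J.P., Shallit, J.: Automatic Sequences: Theory, Applications, Generalizations. Cambridge University Press (2003)

\bibitem{CN2003}
Cassaigne, J., Nicolas, F.: Quelques propri\'et\'es des mots substitutifs. Bull. Belg. Math. Soc. Simon Stevin \textbf{10} (2003)

\bibitem{Charikar2005}
Charikar, M., Lehman, E., Liu, D., Panigrahy, R., Prabhakaran, M., Sahai, A., Shelat, A.: The smallest grammar problem. IEEE Trans. Inf. Theory \textbf{51}(7), 2554--2576 (2005)

\bibitem{CLR2016}
Charlier, \'E., Leroy, J., Rigo, M.: Asymptotic properties of free monoid morphisms. Linear Algebra Appl. \textbf{500} (2016). arXiv:1507.00206

\bibitem{Chrobak1986}
Chrobak, M.: Finite automata and unary languages. Theor. Comput. Sci. \textbf{47}, 149--158 (1986)

\bibitem{Cobham1968}
Cobham, A.: On the Hartmanis-Stearns problem for a class of tag machines. In: Proc. 9th Symposium on Switching and Automata Theory, pp. 51--60 (1968)

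\bibitem{Durand2013}
Durand, F.: Decidability of the HD0L ultimate periodicity problem. RAIRO Theor. Inform. Appl. \textbf{47} (2013). arXiv:1111.3268

\bibitem{Honkala2009}
Honkala, J.: On the simplification of infinite morphic words. Theor. Comput. Sci. \textbf{410} (2009)

\bibitem{KNP20}
Kociumaka, T., Navarro, G., Prezza, N.: Towards a definitive measure of repetitiveness. In: Proc. 14th LATIN, pp. 207--219 (2020)

\bibitem{Landau1903}
Landau, E.: \"Uber die Maximalordnung der Permutationen gegebenen Grades. Archiv der Mathematik und Physik (3) \textbf{5}, 92--103 (1903)

\bibitem{Mrazovic2016}
Mrazovi\'c, R.: Extractors in Paley graphs: a random model. Eur. J. Comb. \textbf{54} (2016)

\bibitem{Navarro2021}
Navarro, G.: Indexing highly repetitive string collections, part I: Repetitiveness measures. ACM Comput. Surv. \textbf{54}(2), article 29 (2021)

\bibitem{NU2021}
Navarro, G., Urbina, C.: On stricter reachable repetitiveness measures. In: Proc. 28th SPIRE (2021). arXiv:2105.13595

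\bibitem{NU2022}
Navarro, G., Urbina, C.: L-systems for measuring repetitiveness. arXiv:2206.01688 (2022). Also in Proc. 34th CPM (2023); numbering refers to the arXiv version

\bibitem{NU2025}
Navarro, G., Urbina, C.: Repetitiveness measures based on string morphisms. Theor. Comput. Sci. \textbf{1043}, article 115259 (2025)

\bibitem{Pansiot1983}
Pansiot, J.J.: Hi\'erarchie et fermeture de certaines classes de tag-syst\`emes. Acta Informatica \textbf{20}, 179--196 (1983)

\bibitem{PT2012}
P\u{a}tra\c{s}cu, M., Thorup, M.: The power of simple tabulation hashing. J. ACM \textbf{59}(3), article 14 (2012)

\bibitem{Storer1982}
Storer, J.A., Szymanski, T.G.: Data compression via textual substitution. J. ACM \textbf{29}(4), 928--951 (1982)

\bibitem{Vitanyi1974}
Vit\'anyi, P.M.B.: On the size of D0L languages. In: L Systems. LNCS, vol. 15. Springer (1974)

\end{thebibliography}

\end{document}
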